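\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\fM}{\mathfrak M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\KL}{KL}

\title{Personalized Subspace Learning for Multi-view Tensors without a Warm Start:
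Minimax Rates and Computational Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$ noisy Tucker tensors recorded on the same $n$ subjects, whose subject-mode
spaces have a shared part and a private part. \citet{qin} bound the errors of estimating the two
parts, assuming that accurate estimates of all other modes are supplied and that no mode is longer
than $O(n)$. We remove both assumptions. Let $\lambda$ be the signal strength,
$p_1\ge p_2\ge\cdots$ the dimensions of one observation, and $d$ their product. Apart from the usual
signal condition for an $n\times p_1$ matrix, the problem has two thresholds. The statistical one is
$\lambda^4\asymp p_1p_2$. Above it we determine both minimax risks up to constants, for up to $e^n$
views and arbitrarily close private subspaces. Below it the private subspaces cannot be estimated,
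and the shared risk is at least of order $1\wedge nd/(K\lambda^4)$. The computational threshold is
$\lambda^4\asymp d(1+n/K)$, against $nd$ for a single tensor. Above it, an initialization that pools
the views attains the minimax rates in polynomial time, provided the signals are well conditioned
and their shared parts involve every data-mode direction. Lower bounds for low-degree polynomials
match this threshold up to logarithmic factors and show that the last proviso is needed. For
matrix-valued observations in this class, $n$ views close the statistical--computational gap.
\end{abstract}

\section{Introduction}

A study that follows $n$ subjects through several instruments produces several arrays. They have
the subject mode in common and may differ in everything else, including their order. Some of the
variation among subjects appears in all arrays, and some in only one. For matrices, separating the
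two is the aim of the JIVE model \citep{lock}, of its angle-based estimator AJIVE \citep{feng}, and
of personalized PCA \citep{shi}.

\citet{qin} extended the model to Tucker tensors. Their estimator, TPS-PCA, compresses each view
along its data modes and averages the resulting subject-mode projectors. Let $\sigma_{\min}$ be the
signal strength per subject and $\theta$ the misalignment of the private subspaces. Their main
theorem bounds the squared errors for the shared subspace and for each private subspace by
\begin{equation}\label{eq:old}
O_p\Big(\frac1{K\theta^2\sigma_{\min}^2}+\frac1{\theta^2\sigma_{\min}^4}\Big)
\quad\text{and}\quad
O_p\Big(\frac1{\sigma_{\min}^2}+\frac1{K\theta^2\sigma_{\min}^2}+\frac1{\theta^2\sigma_{\min}^4}\Big).
\end{equation}
The theorem starts from a \emph{warm start}: an estimate of every data-mode subspace with
$\sin\Theta$ error at most $1/2$, which the proof treats as fixed. In tensor problems, finding such
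a start is usually the hard step. We therefore ask: \textit{from the data alone, when can shared and
private subspaces be estimated at the optimal rates, and when can this be done efficiently?}

Much is known about the rates for matrices. \citet{yangma} analyzed AJIVE for $K$ views, proved
minimax lower bounds, and found an error term that does not decrease with $K$. \citet{lilyu}
sharpened the analysis and showed that this bias can really occur. \citet{song} removed the bias for
two Gaussian matrices and obtained the minimax rate in that case. On the computational side, a
single tensor with $nd$ entries can be initialized spectrally when $\lambda^4\gtrsim nd$, and this is
believed to be necessary for efficient methods \citep{richard,zhangxia}. \citet{tabanelli} showed
that an easy spiked matrix can unlock a spiked tensor with which it shares a factor.
\citet{agterberg} found the computational threshold for symmetric matrices with a common subspace
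and no private parts.

Three gaps remain. First, nothing is known about multi-view tensors whose views are all too weak
to be initialized separately. This covers much of the regime of \citet{qin}: for $n\times n$
observations, it is the range $1\lesssim\sigma_{\min}\ll n^{1/4}$. Second, \eqref{eq:old} requires
all dimensions to be $O(n)$, while the matrix upper bounds above, applied to vectorized data,
require $\lambda^4\gtrsim nd$ and pay for the full dimension $d$. Third, the first bound in
\eqref{eq:old} meets the lower bound $1/(K\sigma_{\min}^2)$ of \citet{qin} only if $\theta\asymp1$
and $K\lesssim\sigma_{\min}^2$.

\subsection{Contributions}

First, we find the statistical threshold and the minimax rates above it, for tensors of any shape
and with no warm start (Theorems \ref{thm:upper} and \ref{thm:lower}). The rates involve only the
longest data mode, and the threshold $\lambda^4\asymp p_1p_2$ only the two longest. When $\lambda$
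falls through the threshold by a constant factor, the shared risk can jump by a factor of order
$d/p_1$ or more.

Second, we show that views can initialize one another although their data modes are unrelated.
Pooling lowers the requirement for polynomial-time optimal estimation from $\lambda^4\gtrsim nd$ to
$\lambda^4\gtrsim d(1+n/K)$, for bounded condition numbers and under a visibility condition on the
shared component. Low-degree polynomials can improve this threshold by at most logarithmic factors,
and without visibility they gain nothing from pooling for the private subspaces
(Theorem \ref{thm:degree}).

Third, in the regime of \citet{qin} our bound for the shared subspace reads
\begin{equation}\label{eq:new}
\frac1{K\sigma_{\min}^2}+\frac1{nK\theta\sigma_{\min}^2}+\frac1{nK\theta^2\sigma_{\min}^4}.
\end{equation}
The second term of \eqref{eq:old} is divided by $nK$, and every term of \eqref{eq:new} is necessary.
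For Gaussian noise of known variance, the setting of their minimax theorem, no assumption replaces
the warm start. For sub-Gaussian noise of unknown law, we need the signal to be spread over the
subjects and over one data mode.

\subsection{Organization and Notations}

Section \ref{sec:model} states the model, Section \ref{sec:method} the estimator, and Section
\ref{sec:theory} the results. Section \ref{sec:disc} lists what remains open. All proofs are in the
appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm,
$\sigma_i$ for the $i$-th largest singular value, and $\adj$ for the adjugate. The set of $n\times r$
matrices with orthonormal columns is $\mathcal O(n,r)$, and $P_A$ is the orthogonal projector onto
$\spn(A)$. The mode-$j$ product and unfolding are $\times_j$ and $\cM_j$. The $L^q$ norm of a random
vector or matrix is that of its Frobenius norm. Constants $c,C$, and those implied by $\lesssim$ and
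$O(\cdot)$, depend only on the bound $\bar r$ on orders and ranks, and on $\nu$ when Assumption
\ref{as:vis} is used. For matrices, $O(\cdot)$ refers to the operator norm.

\section{Problem Formulation}\label{sec:model}

As in \citet{qin}, we observe, for $k\in[K]$, the $p_1^{(k)}\times\dots\times p_{L_k}^{(k)}\times n$
tensor
\begin{equation}\label{eq:model}
\cX^{(k)}=\cT^{(k)}+\cE^{(k)},\qquad
\cT^{(k)}=\mathcal C^{(k)}\times_1U_1^{(k)}\cdots\times_{L_k}U_{L_k}^{(k)}\times_{L_k+1}Q^{(k)}.
\end{equation}
Here $U_j^{(k)}\in\mathcal O(p_j^{(k)},r_j^{(k)})$ and $Q^{(k)}=[V,W^{(k)}]\in\mathcal O(n,r_k)$. The
shared basis $V$ has $r_s$ columns, with $1\le r_s<r_k$. All orders and ranks are known and at most
$\bar r$. The core may be rank deficient along the data modes, so the $r_j^{(k)}$ need only be upper
bounds.

Order the data modes so that $p_1^{(k)}\ge p_2^{(k)}\ge\cdots$, with $p_2^{(k)}=1$ if $L_k=1$, and set
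\[
p=\max_kp_1^{(k)},\qquad d_\star=\max_kp_1^{(k)}p_2^{(k)},\qquad d=\max_k\prod_jp_j^{(k)}.
\]
Let $X^{(k)}$ and $T^{(k)}$ be the subject-mode unfoldings, which have $n$ rows. The numbers
$\lambda>0$ and $\kappa\ge1$ satisfy
$\lambda\le\sigma_{r_k}(T^{(k)})\le\sigma_1(T^{(k)})\le\kappa\lambda$ for all $k$. In the notation of
\eqref{eq:old}, $\lambda=\sqrt n\,\sigma_{\min}$. The goal is to estimate $P_V$ and each
$P_{W^{(k)}}$ in squared Frobenius norm. The rates will be
\begin{equation}\label{eq:rates}
\cR_V=\frac{n\rho^2}K+\frac{\rho^2}{K\theta}+\frac{n\rho^4}{K\theta^2},\qquad
\cR_W=n\rho^2+\cR_V,\qquad\text{where}\quad\rho^2=\frac1{\lambda^2}+\frac p{\lambda^4}.
\end{equation}
The quantity $n\rho^2$ is the rate for the left singular space of one $n\times p$ matrix
\citep{caizhang}.

\section{Methodology}\label{sec:method}

We hold out blocks of rows and columns, as in the bi-cross-validation of \citet{owen}. Partition
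$[n]$ into $I_1,I_2,I_3$. Let $\Pi_a$ be the coordinate projector onto $I_a$, and
$\Pi_a^c=I_n-\Pi_a$. Partition the first data mode of view $k$ into four sets $J^{(k)}_{ab}$,
$a,b\in\{1,2\}$. Let $X^{(k)}_{ab}$ and $T^{(k)}_{ab}$ consist of the columns of $X^{(k)}$ and
$T^{(k)}$ whose first index lies in $J_{ab}^{(k)}$.

A \emph{piece} is a pair $\iota=(k,a)$ with $a\in\{1,2\}$. Its \emph{pilot data} are $A=[A_1,A_2]$,
where $A_b$ consists of the rows $I_a$ of $X^{(k)}_{ab}$. Its \emph{main data} are
$\Pi_a^cX_{a1}^{(k)}$ and $\Pi_a^cX_{a2}^{(k)}$. All these blocks are disjoint. Vectors indexed by
$I_a$ are padded with zeros when needed. Within a piece we drop the index $k$ and write $r=r_k$.

\paragraph{Step 1: the shorter data modes.}
For each piece we compute $\hat P=I\otimes\hat P_2\otimes\dots\otimes\hat P_L$, where $\hat P_j$ is a
projector of rank $r_j$, and $\hat P=I$ if $L=1$. The first factor is an identity of whatever size is
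required. We leave the longest mode alone because its loadings need not be estimable. There are two
options.
\begin{itemize}
\item \emph{Exhaustive search.} Maximize $\|Z^\top AP\|_F^2$ over $Z\in\mathcal O(|I_a|,r)$ and all
$P$ of this form.
\item \emph{Pooled spectral method of width $s$.} Place the pilot matrices of the pieces $(l,a)$,
$l\ne k$, side by side, and let $F$ hold the leading $s\wedge|I_a|$ left singular vectors. Fold
$F^\top A$ back into a tensor. Let $\hat P_j$ project onto the leading $r_j$ left singular vectors of
its mode-$j$ unfolding.
\end{itemize}
The frame $F$ does not separate shared from private directions. It only has to contain the shared
ones approximately, and it shortens the subject mode from $n$ to $s$. Pooling Gram matrices is the
initialization of \citet{agterberg}, and contraction with a factor learned elsewhere is the idea of
\citet{tabanelli}.

\paragraph{Step 2: two independent sketches.}
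Let $Z$ hold the leading $r$ left singular vectors of $A\hat P$. For $b=1,2$, put
\[
G_b=Z^\top A_b\hat PA_b^\top Z-\sigma_{r+1}^2(A_b\hat P)I_r,\qquad
R_b=\hat PA_b^\top ZG_b^{-1},\qquad Y_b=\Pi_a^cX_{ab}R_b\in\R^{n\times r},
\]
and define the $n\times n$ matrix
\begin{equation}\label{eq:H}
H_\iota=\det(Y_1^\top Y_2)\,\Pi_a^c-Y_2\adj(Y_1^\top Y_2)Y_1^\top .
\end{equation}
Here and below, a pseudoinverse replaces any inverse that does not exist. Clearing an inverse with a
determinant to avoid bias is a device of \citet{derezinski}. Let $\cF$ be the $\sigma$-field
generated by all pilot data.

\begin{proposition}[Exact estimating equation]\label{prop:unbiased}
If the noise entries are independent and centered, then $\E[H_{k,a}\mid\cF]\,Q^{(k)}=0$ for every
piece.
\end{proposition}

\paragraph{Step 3: the shared subspace.}
Let $\hat H=K^{-1}\sum_\iota H_\iota$. Let $B$ hold the leading $16\bar r$ eigenvectors of
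$\sum_kZ_{k,1}Z_{k,1}^\top$, and let $B_\perp$ be an orthonormal complement. Eliminate the
coordinates along $B_\perp$:
\[
\hat\Phi=B-B_\perp(B_\perp^\top\hat HB_\perp)^{-1}B_\perp^\top\hat HB,\qquad
\hat\Sigma=B^\top\hat H\hat\Phi .
\]
Let $\hat Y$ hold eigenvectors of $\hat\Sigma+\hat\Sigma^\top$ for its $r_s$ smallest eigenvalues. Take
$\hat V$ to be an orthonormal basis of $\spn(\hat\Phi\hat Y)$. We symmetrize only after the
elimination, so that the squared norm of the noise in a sketch does not enter at second order.
\citet{chen} observed a related benefit of asymmetry.

\paragraph{Step 4: the private subspaces.}
Let $\tilde P^{(k)}$ project onto the eigenvectors of the symmetric part of $H_{k,1}+H_{k,2}$ for its
$r_k$ smallest eigenvalues. Following \citet{qin}, let $\hat W^{(k)}$ hold the leading $r_k-r_s$
eigenvectors of $(I-P_{\hat V})\tilde P^{(k)}(I-P_{\hat V})$.

\medskip
The procedure uses neither $\lambda$, $\theta$, nor the noise level. With the spectral option it
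consists of eigendecompositions and linear solves, and runs in polynomial time.

\section{Theory}\label{sec:theory}

Below, $c_0\le1/20$ is a sufficiently small constant, and $C_1$ and then $C_0$ are sufficiently
large constants.

\begin{assumption}[Sub-Gaussian noise]\label{as:noise}
The noise entries are independent and centered, with $\psi_2$-norm at most $2$. Within each view
they are identically distributed.
\end{assumption}

\begin{assumption}[Balanced partitions]\label{as:bal}
For each $k$, each $a\in[3]$ and each of the four sets $J$ partitioning the first mode, $|I_a|>\bar r$
and
\[
\big\|Q^{(k)\top}\Pi_aQ^{(k)}-\tfrac13I\big\|\le c_0,\qquad
\big\|U_{1,J}^{(k)\top}U_{1,J}^{(k)}-\tfrac14I\big\|\le c_0,
\]
where $U^{(k)}_{1,J}$ consists of the rows $J$ of $U_1^{(k)}$.
\end{assumption}

\begin{assumption}[Misalignment]\label{as:mis}
$\|K^{-1}\sum_kP_{W^{(k)}}\|\le1-\theta$, where $\theta>0$ may be arbitrarily small.
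\end{assumption}

\begin{assumption}[Signal-to-noise regime]\label{as:snr}
$n\ge C_0$, $\ 2\le K\le e^n$, and $n\rho^2\le1/C_0$.
\end{assumption}

\begin{assumption}[Visibility; used only for pooling]\label{as:vis}
Let $\cS^{(k)}=\cT^{(k)}\times_{L_k+1}V^\top$ be the shared component. For a constant $\nu>0$, all
$k$, and $2\le j\le L_k$,
\[
\cM_j(\cS^{(k)})\cM_j(\cS^{(k)})^\top\succeq\nu\,\cM_j(\cT^{(k)})\cM_j(\cT^{(k)})^\top .
\]
\end{assumption}

The procedure is scale invariant, so the constant $2$ in Assumption \ref{as:noise} only fixes the
unit of $\lambda$. Suppose the rows of all $Q^{(k)}$ and $U_1^{(k)}$ have squared norm at most $\mu$.
By the matrix Bernstein inequality \citep{tropp}, assigning indices to parts independently and
uniformly gives Assumption \ref{as:bal} with probability at least $1-CKe^{-c/\mu}$. Corollary
\ref{cor:gauss} removes this assumption for Gaussian noise. When $p\lesssim n$, the last part of
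Assumption \ref{as:snr} is the condition $\sigma_{\min}>C$ of \citet{qin}. By Theorem \ref{thm:lower},
$n\rho^2$ must be small for any method to estimate a private subspace accurately. Assumption
\ref{as:vis} says that no direction of a shorter data mode belongs to the private component alone.

\subsection{View-wise Decoupling without a Warm Start}

\begin{theorem}[Statistical upper bounds]\label{thm:upper}
Let Assumptions \ref{as:noise}--\ref{as:snr} hold, together with one of the following.
\begin{enumerate}
\item[(i)] Step 1 uses exhaustive search, and $\lambda^4\ge C_0\,d_\star$.
\item[(ii)] Step 1 is spectral with $s=n\wedge\lceil C_1\kappa^2\rceil$, Assumption \ref{as:vis}
holds, and $\lambda^4\ge C_0\,d\,(\kappa^2+n/K)$.
\item[(iii)] Step 1 is spectral with $s=n$, and $\lambda^4\ge C_0\,nd$.
\end{enumerate}
In (ii) and (iii), suppose also that $n$ and all $p_j^{(k)}$, $2\le j\le L_k$, are at least
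$\log(Knd)$. Then
\[
\E\|P_{\hat V}-P_V\|_F^2\le C\,\cR_V,\qquad
\max_k\E\|P_{\hat W^{(k)}}-P_{W^{(k)}}\|_F^2\le C\,\cR_W .
\]
\end{theorem}

The constants do not depend on $\kappa$. In case (iii), Step 1 is the usual unfolding method and
makes no use of the other views. We include it as the baseline for (ii).

\begin{corollary}[Gaussian noise]\label{cor:gauss}
If the noise in each view is Gaussian with known variance, then a randomized version of the
estimator satisfies Theorem \ref{thm:upper} without Assumption \ref{as:bal}. It runs in polynomial
time in cases (ii) and (iii).
\end{corollary}

\begin{remark}[Rate comparison]
If $p\lesssim n$ and $\sigma_{\min}$ exceeds a large constant, then (i) holds,
$\rho^2\asymp1/(n\sigma_{\min}^2)$, and $\cR_V$ becomes \eqref{eq:new}. At constant $\sigma_{\min}$ and
$\theta$, the bound \eqref{eq:old} does not tend to zero, whereas \eqref{eq:new} is $O(1/K)$. For
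$K=2$ and $L_k=1$, $\cR_V$ is the square of the rate of \citet{song} for equally strong views of
bounded rank. Their theorem also covers unequal strengths and growing ranks, which we do not track.
\end{remark}

\subsection{View-wise Minimax Optimality}

For the lower bounds, the noise is standard Gaussian. All views have dimensions
$p_1\ge\dots\ge p_L$, subject-mode rank $r>r_s$, and data-mode ranks at most $r$. Let $\Theta$ be the
set of such signals that have singular values in $[\lambda,\kappa\lambda]$ and satisfy Assumption
\ref{as:mis}. Let $\Theta_\nu\subseteq\Theta$ consist of those that also satisfy Assumption
\ref{as:vis}. In this subsection and the next,
\[
\kappa\ge3,\quad \nu=1/(8r),\quad \theta\le1/6,\quad p_1\ge2r,\quad n\ge C_0,\quad 2\le K\le e^n .
\]
Write $\fM_V(\Theta)=\inf_{\hat M}\sup_\Theta\E\|\hat M-P_V\|_F^2$, where the infimum is over all
matrix-valued estimators. Define $\fM_W$ in the same way for $P_{W^{(1)}}$.

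\begin{theorem}[Information lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\lambda>0$, $\fM_W(\Theta_\nu)\gtrsim1\wedge\cR_W$. Under Assumption
\ref{as:snr}, also $\fM_V(\Theta_\nu)\gtrsim1\wedge\cR_V$.
\item[(b)] There is $c_1>0$ such that, if $\lambda^4\le c_1p_1p_2$, then
\[
\fM_V(\Theta_\nu)\gtrsim1\wedge\frac{nd}{K\lambda^4},\qquad\fM_W(\Theta_\nu)\gtrsim1 .
\]
\end{enumerate}
\end{theorem}

Since the losses are at most $2r$, part (a) and Corollary \ref{cor:gauss} give the following.

\begin{corollary}[Minimax rates]
If Assumption \ref{as:snr} holds and $\lambda^4\ge C_0p_1p_2$, then $\fM_V\asymp1\wedge\cR_V$ and
$\fM_W\asymp1\wedge\cR_W$, on both $\Theta$ and $\Theta_\nu$.
\end{corollary}

\begin{remark}[A jump in the risk]
Let $\theta\asymp1$, $p_2\gg n$ and $K\ge nd/(p_1p_2)$. At $\lambda^4=C_0p_1p_2$, the shared and private
risks are of order $n/(Kp_2)$ and $n/p_2$. At $\lambda^4=c_1p_1p_2$, the shared risk is larger by a
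factor of order at least $p_2\cdots p_L$, and the private risk is of order one.
\end{remark}

\subsection{Computational Optimality}

Let $\fM_V^D$ and $\fM_W^D$ be the minimax risks among estimators whose entries are polynomials of
degree at most $D\ge1$ in the data. Polynomials of polylogarithmic degree are a standard proxy for
efficient algorithms in such problems \citep{schramm}.

\begin{theorem}[Low-degree lower bounds]\label{thm:degree}
Put $\lambda_D^4=D^{L+6}\lambda^4$. There is $c_1>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\lambda_D^4\le c_1d\,(1+n/K)$, then
$\fM_V^D(\Theta_\nu)\gtrsim1\wedge nd/(K\lambda_D^4)$ and $\fM_W^D(\Theta_\nu)\gtrsim1$.
\item[(b)] If $\lambda_D^4\le c_1nd$, then $\fM_W^D(\Theta)\gtrsim1$, whatever the number of views.
\end{enumerate}
\end{theorem}

\begin{remark}[Views close the gap]
For bounded $\kappa$, parts (a) and (b) match conditions (ii) and (iii) of Theorem \ref{thm:upper} up
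to the factor $D^{L+6}$. If $L=2$, then $d=p_1p_2$. Thus with $K\gtrsim n$ views, the polynomial-time
estimator is optimal on $\Theta_\nu$ down to the statistical threshold. For $n\times n$ observations,
pooling lowers the required $\sigma_{\min}$ from $n^{1/4}$ to $(1+n/K)^{1/4}$. If $L\ge3$, a gap of
$p_3\cdots p_L$ in $\lambda^4$ remains for any number of views.
\end{remark}

\section{Discussion}\label{sec:disc}

Additional views reduce the error for the shared subspace, and they also make each view easier to
compute with. Several questions remain. Below the statistical threshold we give only a lower bound
for the shared risk. Without visibility, we do not know the best polynomial-time rate for the shared
subspace when $\lambda^4\ll nd$. For noise of unknown law, Assumption \ref{as:bal} takes the place of
the warm start, and neither condition implies the other. Theorem \ref{thm:degree} concerns polynomial
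estimators, so it is evidence of hardness for general algorithms and not a proof. We have not
optimized constants and report no numerical experiments.

\appendix

\section{Proof of the Theoretical Results}

For $Y\in\R^{n\times r}$, let $\omega(Y)$ be the exterior product of its columns. Its coordinates are
the $r\times r$ minors of $Y$. We use the standard facts
\[
\langle\omega(Y),\omega(Y')\rangle=\det(Y^\top Y'),\quad\|\omega\wedge x\|\le\|\omega\|\|x\|,\quad
\|\omega(Y)\wedge x\|=\|\omega(Y)\|\dist(x,\spn Y).
\]
Within a piece, put $M_b=\Pi_a^cT_{ab}R_b$, $\ \omega_b=\omega(Y_b)$ and $\bar\omega_b=\omega(M_b)$. Let
$N_\iota=\Pi_a^c-P_{\Pi_a^cQ}$, which is an orthogonal projector.

\subsection{Proof of Proposition \ref{prop:unbiased}}

Expanding a bordered determinant gives
\begin{equation}\label{eq:wedge}
x^\top H_\iota y=\det\big([Y_1,\Pi_a^cx]^\top[Y_2,\Pi_a^cy]\big)
=\langle\omega_1\wedge\Pi_a^cx,\ \omega_2\wedge\Pi_a^cy\rangle .
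\end{equation}
Given $\cF$, the matrices $Y_1$ and $Y_2$ are independent, have independent rows, and have means
$M_1$ and $M_2$. A minor is linear in each row, so $\E[\omega_b\mid\cF]=\bar\omega_b$. Hence
\begin{equation}\label{eq:mean}
\E[H_\iota\mid\cF]=\det(M_1^\top M_2)\,\Pi_a^c-M_2\adj(M_1^\top M_2)M_1^\top .
\end{equation}
If $y\in\spn Q$, the $r+1$ columns of $[M_2,\Pi_a^cy]$ lie in $\spn(\Pi_a^cQ)$. Then
$\bar\omega_2\wedge\Pi_a^cy=0$, which proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:pilot}, the bounds \eqref{eq:pilot} hold for all $2K$ pieces outside an event in
$\cF$ of probability at most $C\rho^2/K\le C\cR_V$. The losses are at most $2\bar r$, so we may discard
this event. We condition on $\cF$ from now on.

\medskip\noindent\textbf{\textit{Step 1: the mean.}}
By \eqref{eq:pilot}, both $M_1$ and $M_2$ span $\spn(\Pi_a^cQ)$. So \eqref{eq:mean} gives
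$\E H_\iota=w_\iota N_\iota$, where
\[
w_\iota=\det(M_1^\top M_2)=\frac{\det O_1\,\det O_2\,\det(Q^\top\Pi_a^cQ)}{\det(Z^\top Q)^2}\in[c,C].
\]
Fix a view and $x\in\R^n$. Write $N_{k,a}x=\Pi_a^c(x-Qz_a)$ and
$\epsilon=\|N_{k,1}x\|+\|N_{k,2}x\|$. Comparing the rows $I_3$ gives
$\|\Pi_3Q(z_1-z_2)\|\le\epsilon$, so $\|z_1-z_2\|\le2\epsilon$. Therefore
\[
\|x-Qz_1\|\le\|\Pi_1^c(x-Qz_1)\|+\|\Pi_1(x-Qz_2)\|+\|z_1-z_2\|\le3\epsilon .
\]
It follows that
\begin{equation}\label{eq:curvk}
\E(H_{k,1}+H_{k,2})\succeq c\,(I-P_{Q^{(k)}}).
\end{equation}
Thus $\bar H=\E\hat H$ is symmetric, $\|\bar H\|\le C$ and $\bar HV=0$. By Assumption \ref{as:mis},
$\bar H\succeq c\theta(I-P_V)$.

Next, $\sigma_r(Z^\top Q)\ge1/2$ gives $\|P_Qx\|\le2\|Z^\top x\|+2\|(I-P_Q)x\|$, and so
\[
\|x\|^2\le8\|Z_{k,1}^\top x\|^2+9\|(I-P_{Q^{(k)}})x\|^2 .
\]
The matrix $K^{-1}\sum_kZ_{k,1}Z_{k,1}^\top$ has trace at most $\bar r$, so its quadratic form is at
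most $\|x\|^2/16$ for $x\perp B$. Averaging over $k$ and using \eqref{eq:curvk}, we obtain
$B_\perp^\top\bar HB_\perp\succeq c_*I$ for a constant $c_*>0$.

\medskip\noindent\textbf{\textit{Step 2: the fluctuation.}}
Let $\Delta_\iota=H_\iota-\E H_\iota$ and $\Delta=\hat H-\bar H$. Put $\alpha=\rho/\sqrt K$ and
$\beta=\rho^2\sqrt{n/K}$. For fixed vectors $x,y$ and a fixed matrix $\Upsilon$, all of norm $O(1)$,
\begin{equation}\label{eq:fluct}
\E\|\Delta\|_F^2\lesssim\frac{n\rho^2}K,\qquad
\E(x^\top\Delta y)^2\lesssim\alpha^2(x^\top\bar Hx+y^\top\bar Hy)+\beta^2,\qquad
\E\|\Delta\Upsilon\Delta x\|^2\lesssim\beta^2 .
\end{equation}
The first two bounds follow from Lemma \ref{lem:moment}, because the $\Delta_\iota$ are independent and
centered and $w_\iota\ge c$. For the third, write
\[
K^2\Delta\Upsilon\Delta x=\sum_\iota\Delta_\iota\Upsilon\Delta_\iota x
+\sum_{\iota\ne\iota'}\Delta_\iota\Upsilon\Delta_{\iota'}x .
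\]
By \eqref{eq:M3}, the first sum has $L^2$ norm $O(K\sqrt n\rho^2)$. In the second, terms with
different unordered pairs $\{\iota,\iota'\}$ are orthogonal in $L^2$. By \eqref{eq:M2} and
$n\rho^2\le1$, the covariance of $\Delta_{\iota'}x$ is at most $C\rho^2I$. So each term has second
moment at most $C\rho^2\E\|\Delta_\iota\|_F^2\le Cn\rho^4$. The second sum therefore also has $L^2$ norm
$O(K\sqrt n\rho^2)$, and \eqref{eq:fluct} follows.

By Markov's inequality, $\mathcal G=\{\|\Delta\|_F\le c_*/2\}$ fails with probability at most
$Cn\rho^2/K$. It suffices to bound the loss on $\mathcal G$.

\medskip\noindent\textbf{\textit{Step 3: the elimination.}}
Let $\Upsilon=B_\perp(B_\perp^\top\bar HB_\perp)^{-1}B_\perp^\top$, and define $\hat\Upsilon$ likewise
from $\hat H$. Both have norm $O(1)$ on $\mathcal G$. Put $\Phi=(I-\Upsilon\bar H)B$ and
$\Sigma=\Phi^\top\bar H\Phi$. Then $B^\top\Phi=B^\top\hat\Phi=I$ and
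$B_\perp^\top\bar H\Phi=B_\perp^\top\hat H\hat\Phi=0$. Since $(I-\hat\Upsilon\hat H)B_\perp=0$,
\begin{equation}\label{eq:Phi}
\hat\Phi=(I-\hat\Upsilon\hat H)\Phi=\Phi-\hat\Upsilon\Delta\Phi .
\end{equation}
Using also $\hat\Upsilon=\Upsilon-\hat\Upsilon\Delta\Upsilon$, we get
\begin{equation}\label{eq:Sigma}
\hat\Sigma=\Phi^\top\hat H\hat\Phi
=\Sigma+\Phi^\top\Delta\Phi-\Phi^\top(I-\Delta\hat\Upsilon)\Delta\Upsilon\Delta\Phi .
\end{equation}
The columns of $V-\Phi B^\top V$ lie in $\spn B_\perp$ and are annihilated by $B_\perp^\top\bar H$. Hence
$V=\Phi B^\top V$, and $\ker\Sigma=\spn(B^\top V)$ has dimension $r_s$. With
$|y|_\Sigma^2=y^\top\Sigma y$,
\begin{equation}\label{eq:gap}
|y|_\Sigma^2\ge c\theta\dist(\Phi y,\spn V)^2\ge c\theta\dist(y,\ker\Sigma)^2,
\end{equation}
where the second inequality follows by applying the contraction $B^\top$.

\medskip\noindent\textbf{\textit{Step 4: the small eigenproblem.}}
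Let $\Delta_\Sigma=(\hat\Sigma+\hat\Sigma^\top)/2-\Sigma$. Let $(\gamma_i,y_i)$, $i\le16\bar r$, be the
eigenpairs of $\Sigma$, and put
\[
\zeta=\sum_{i,j}\frac{|y_i^\top\Delta_\Sigma y_j|}{\alpha\sqrt{\gamma_i}+\alpha\sqrt{\gamma_j}+\beta}.
\]
By \eqref{eq:fluct} and \eqref{eq:Sigma}, $\E[\zeta^2\mathbf 1_{\mathcal G}]\le C$. Expanding in the
basis $(y_i)$ shows that, for all $x$ and $y$,
\[
|x^\top\Delta_\Sigma y|\le\zeta\big(\alpha|x|_\Sigma\|y\|+\alpha\|x\||y|_\Sigma+\beta\|x\|\|y\|\big).
\]
Testing on $\ker\Sigma$, we see that the $r_s$ smallest eigenvalues of $\Sigma+\Delta_\Sigma$ are at
most $\zeta\beta$. Let $x$ be a column of $\hat Y$, with eigenvalue $\hat\gamma$, and let $x_\perp$ be
its component orthogonal to $\ker\Sigma$. Then
\[
|x|_\Sigma^2=x_\perp^\top\Sigma x=\hat\gamma\|x_\perp\|^2-x_\perp^\top\Delta_\Sigma x
\le2\zeta\big(\alpha|x|_\Sigma+\beta\|x_\perp\|\big).
\]
Together with \eqref{eq:gap}, this gives $\|x_\perp\|\lesssim\zeta(\alpha/\sqrt\theta+\beta/\theta)$.
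All singular values of $\hat\Phi\hat Y$ are at least one, because $B^\top\hat\Phi=I$. By
\eqref{eq:Phi}, on $\mathcal G$,
\[
\|P_{\hat V}-P_V\|_F\le\sqrt2\,\|(I-P_V)\hat\Phi\hat Y\|_F
\lesssim\|\Delta\|_F+\zeta\Big(\frac\alpha{\sqrt\theta}+\frac\beta\theta\Big).
\]
Squaring and taking expectations proves the first claim.

\medskip\noindent\textbf{\textit{Step 5: the private subspaces.}}
Fix $k$. By definition, $\langle H_{k,1}+H_{k,2},\tilde P-P_Q\rangle\le0$. By \eqref{eq:curvk} and
Proposition \ref{prop:unbiased},
\[
\tfrac c2\|\tilde P-P_Q\|_F^2\le\langle\E(H_{k,1}+H_{k,2}),\tilde P-P_Q\rangle
\le\|\Delta_{k,1}+\Delta_{k,2}\|_F\|\tilde P-P_Q\|_F .
\]
So $\E\|\tilde P-P_Q\|_F^2\lesssim n\rho^2$ by \eqref{eq:M1}. The matrix
$(I-P_{\hat V})\tilde P(I-P_{\hat V})$ is within Frobenius distance
$\|\tilde P-P_Q\|_F+2\|P_{\hat V}-P_V\|_F$ of $P_W$. Passing to the nearest projector of rank $r-r_s$,
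which is $P_{\hat W}$, at most doubles this distance. This proves the second claim. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}

We use a form of Gaussian cloning \citep{brennan}. Let $S_0=3^{-1/2}[I,I,I]^\top$ and
$S_1=\frac12[I,I,I,I]^\top$. The map $\mathcal J\cX=\cX\times_1S_1\times_{L+1}S_0$ is an isometry. If a
view has noise variance $v$, replace it by
$\mathcal J\cX+\sqrt v\,(I-\mathcal J\mathcal J^*)\mathcal Z$, where $\mathcal Z$ is a fresh standard
Gaussian tensor. The new view follows \eqref{eq:model} with $S_0Q$ and $S_1U_1$ in place of $Q$ and
$U_1$, and with i.i.d.\ $N(0,v)$ noise.

The natural partitions satisfy Assumption \ref{as:bal} exactly, and $\lambda,\kappa,\theta,\nu$ are
unchanged. The dimensions grow by constant factors, which affects only the constants in the proof of
Theorem \ref{thm:upper}. Given an estimated projector $\hat M$ for the enlarged problem, return the
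projector of the same rank nearest to $S_0^\top\hat MS_0$. This at most doubles the Frobenius error.
\qed

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{The terms that do not involve $\theta$}\label{sec:family}

\textbf{\textit{A family of priors.}}
Choose $r$ disjoint blocks of $\lfloor p_1/r\rfloor$ indices in the first mode. A \emph{sign vector}
is a unit vector whose nonzero entries have equal size and independent uniform signs. For each view
independently, draw a sign vector $u_l$ on block $l$, for $l\in[r]$, and a sign vector $u^j$ on all of
$[p_j]$, for $j\ge2$. Set
\begin{equation}\label{eq:family}
T=\lambda\sum_{l=1}^rq_la_l^\top,\qquad a_l=u_l\otimes u^2\otimes\dots\otimes u^L .
\end{equation}
The scores $q_l$ are unit vectors with disjoint supports, and the first $r_s$ are shared. The private
scores of odd views and of even views have disjoint supports. Then all singular values equal
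$\lambda$, and $\|K^{-1}\sum_kP_{W^{(k)}}\|\le\lceil K/2\rceil/K\le2/3$. Assumption \ref{as:vis} holds
with constant $1/r$. So these signals lie in $\Theta_\nu$.

In the \emph{local prior}, one \emph{target} score is
\[
q=\sqrt{1-\gamma}\,e_{m+1}+\sqrt{\gamma/m}\,\sum_{i\le m}x_ie_i,\qquad m=\lfloor n/2\rfloor,\quad
\gamma\le1/2,
\]
with independent uniform signs $x_i$. All other scores are fixed coordinate vectors. For $\fM_V$ the
target is shared and occurs in $K'=K$ views. For $\fM_W$ it is private to view $1$, and $K'=1$. Entry
$(i,m+1)$ of the projector to be estimated is $x_i\sqrt{\gamma(1-\gamma)/m}$. So the risk is
$\gtrsim\gamma$ whenever each $x_i$, given the other $x_{i'}$, can only be estimated with mean squared
error $\gtrsim1$.

\medskip\noindent\textbf{\textit{Fisher information of one view.}}
Fix the scores, let $a=\lambda\sum_la_l$, and let $\Gamma_l$ be the coordinate projector onto the
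support of $a_l$. The likelihood ratio against pure noise is
$\E_a\exp(\langle a,y\rangle-\|a\|^2/2)$, where $y=\sum_l\Gamma_lX^\top q_l$. On the support of $a$, the
vector $y$ equals $a$ plus standard Gaussian noise. Move the target $q=q_l$ on the unit sphere with
unit velocity $\dot q\perp q$. The score function is
$\langle\E[a\mid y],\Gamma_lX^\top\dot q\rangle$, and $\Gamma_lX^\top\dot q$ is pure noise independent of
$y$. So the Fisher information is at most $\cI=\E\|\E[a\mid y]\|^2\le r\lambda^2$.

Let $f$ be as in Proposition \ref{prop:immse}, and let $\tilde a$ be an independent copy of $a$. Since
$f$ is convex and nonnegative, and $\KL\le\log(1+\chi^2)$,
\[
\cI=2f'(1)\le2f(2)\le2\log\E\exp(2\langle a,\tilde a\rangle).
\]
Here $\langle a,\tilde a\rangle=r\lambda^2S_1\cdots S_L$ with independent $S_j$. For $j\ge2$, $S_j$ is a
mean of $p_j$ signs, and $S_1$ is a mean of at least $p_1/2$ signs. Conditioning on $S_2,\dots,S_L$
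bounds the expectation by $\exp(4r^2\lambda^4/p_1)$. Hence
$\cI\lesssim\lambda^2\wedge(\lambda^4/p_1)\lesssim\rho^{-2}$.

Alternatively, expand the exponential. Odd moments vanish. Use $\E S_j^{2i}\le1/p_j$ for $j\ge3$, the
Gaussian bound on the moments of $S_1$ and $S_2$, and $((2i-1)!!)^2\le(2i)!$. This gives
\[
\E\exp(2\langle a,\tilde a\rangle)-1\le\frac1{p_3\cdots p_L}\sum_{i\ge1}
\Big(\frac{8r^2\lambda^4}{p_1p_2}\Big)^i .
\]
So $\cI\lesssim\lambda^4/d$ when $\lambda^4\le c_1p_1p_2$.

\medskip\noindent\textbf{\textit{Assouad's argument.}}
Flipping $x_i$ moves $q$ along an arc of length at most $\pi\sqrt{\gamma/m}$. By Proposition
\ref{prop:hell}, the squared Hellinger distance between the two laws of the data is at most
$CK'\cI\gamma/m$. For $\gamma=\frac12\wedge cn/(K'\cI)$, their total variation distance is at most
$1/2$. The risk is therefore $\gtrsim1\wedge n/(K'\cI)$. This proves (b), and it gives
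\begin{equation}\label{eq:first}
\fM_V(\Theta_\nu)\gtrsim1\wedge n\rho^2/K,\qquad\fM_W(\Theta_\nu)\gtrsim1\wedge n\rho^2 .
\end{equation}

\subsubsection{The terms that involve $\theta$}

By \eqref{eq:first}, it remains to prove, when $n\rho^2\le1/C_0$, that both risks are at least of order
\[
\varepsilon^2:=1\wedge\Big(\frac{\rho^2}{K\theta}+\frac{n\rho^4}{K\theta^2}\Big).
\]
We rotate a shared and a private direction in a plane and hide the direction that distinguishes them.
This construction is due to \citet{song} for $K=2$. To handle all $K$ we bound its Fisher information.

\medskip\noindent\textbf{\textit{The prior.}}
Take the loading $e_1$ in every mode $j\ge2$, so that only an $n\times p_1$ slice is informative. Use
$r-2$ of its columns for fixed components of strength $\lambda$ with coordinate scores, arranged as
before, of which $r_s-1$ are shared. Let $v_\phi=(\cos\phi,\sin\phi)^\top$,
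$z_\phi=(-\sin\phi,\cos\phi)^\top$, $\vartheta=6\theta\le1$ and $m=\lfloor n/3\rfloor$. On the other
$p'=p_1-r+2$ columns, the signal of a view is
\[
\begin{pmatrix}G\\hz_\phi^\top G\end{pmatrix},\qquad G\in\R^{2\times p'},\qquad
h\text{ uniform on }\{\pm\sqrt{\vartheta/m}\}^m .
\]
The upper block occupies rows $1$ and $2$. The lower block occupies $m$ otherwise unused rows, one set
for odd views and another for even views. In Case I, $p'<\lambda^2$, we take $G=\lambda[I_2,0]$, and
$\rho^{-2}\asymp\lambda^2$. In Case II, $p'\ge\lambda^2$, the entries of $G$ are i.i.d.\ $N(0,\tau)$
with $\tau=2\lambda^2/p'\le2$, and $\rho^{-2}\asymp p'\tau^2$. The views are drawn independently.

In Case II we have $p'\ge C_0n$. So with probability at least $1-2Ke^{-cp'}\ge7/8$, every $G$ has its
singular values in $[\lambda,2\lambda]$. The shared direction is $(v_\phi,0)$, and the private direction
is $(z_\phi,h)/\sqrt{1+\vartheta}$. An odd and an even private direction have inner product
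$1/(1+\vartheta)$. Pairing the views gives misalignment at least
$\vartheta/(3+3\vartheta)\ge\theta$. Also $\|\cS\|_F^2\ge\lambda^2$ and $\sigma_1^2(T)\le8\lambda^2$. So
in both cases the prior gives $\Theta_\nu$ probability at least $7/8$.

\medskip\noindent\textbf{\textit{Fisher information of one view.}}
Let $Y$ be the observed lower block, $a=G^\top v_\phi$ and $b=G^\top z_\phi$. Hats denote posterior
means. The pair formed by $a$ and the $v_\phi$-component of the observed upper block is independent of
$b$, $h$ and the rest of the data. The score for $\phi$ is the posterior mean of the complete-data
score $-a^\top(Y^\top h-\vartheta b)$. It therefore equals
\[
-\hat a^\top(Y^\top\hat h-\vartheta\hat b),
\]
and its two factors are independent.

Fix all coordinates of $h$ except $h_i$, and let $g_\pm$ be the densities of the view for the two signs
of $h_i$. They are Gaussian. In Case I their means differ by $2\lambda\sqrt{\vartheta/m}$ in norm. In
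Case II there are $p'$ i.i.d.\ columns, whose two covariances dominate $I$ and differ by
$O(\tau\sqrt{\vartheta/m})$ in Frobenius norm. In both cases
$\KL(g_+\|g_-)\lesssim\vartheta/(m\rho^2)$. Revealing the other coordinates can only increase the second
moment of the posterior mean, so
\[
\E\hat h_i^2\le\frac\vartheta m\,\E\int\frac{(g_+-g_-)^2}{2(g_++g_-)}
\le\frac\vartheta m\,\E\int(\sqrt{g_+}-\sqrt{g_-})^2\lesssim\frac{\vartheta^2}{m^2\rho^2}.
\]
Hence $\E\|\hat h\|^2\lesssim\psi:=\vartheta\wedge\vartheta^2/(n\rho^2)$.

In Case I, $a\perp b$ are fixed and $\hat h$ depends only on $Yb$. Also $Ya\sim N(0,\lambda^2I)$ is
independent of $Yb$. The information is $\lambda^2\E\|\hat h\|^2\lesssim\psi/\rho^2$.

In Case II, $\hat a$ is centered with covariance at most $\tau^2I$. Given $h$, the law of $b$ and the
data is jointly Gaussian, and revealing $h$ gives $\E\|\hat b\|^2\le2p'\tau^2$. Given $h$, the columns
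of $Y$ are i.i.d.\ Gaussian with covariance at most $3I$, and $m\le p'$. Hence
$\E[\|Y\|^2;\|Y\|^2>Cp']\le e^{-p'}$. The information is at most
\[
2\tau^2\big(Cp'\E\|\hat h\|^2+e^{-p'}+2\vartheta^2p'\tau^2\big)\lesssim\psi/\rho^2+e^{-p'},
\]
where we used $\tau^2\lesssim1\wedge1/(n\rho^2)$.

\medskip\noindent\textbf{\textit{Two hypotheses.}}
Since $Ke^{-p'}\le1$ in Case II, the information in all $K$ views is $O(\varepsilon^{-2})$, uniformly in
$\phi$. By Proposition \ref{prop:hell}, the laws at $\phi=0$ and $\phi=c\varepsilon$ are within total
variation $1/2$. The upper left $2\times2$ blocks of $P_V$ and $P_{W^{(1)}}$ are $v_\phi v_\phi^\top$
and $z_\phi z_\phi^\top/(1+\vartheta)$. Each moves by $\gtrsim\varepsilon$ between the two values of
$\phi$. So for any estimator, the two probabilities of a loss at least $c'\varepsilon^2$ sum to at least
$1/2$. After removing the parameters outside $\Theta_\nu$, they sum to at least $1/4$. This proves (a).
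\qed

\subsection{Proof of Theorem \ref{thm:degree}}

\textbf{\textit{A cumulant bound.}}
Let $x$ be a uniform sign, and let $B_1,\dots,B_j$, $j\le D$, be random vectors. A tilde denotes an
independent copy of all variables. We claim that
\begin{equation}\label{eq:cum}
\|\cum(x,B_1,\dots,B_j)\|_F^2\le(4D^2)^j\prod_{t=1}^j\|\langle B_t,\tilde B_t\rangle\|_{L^D}.
\end{equation}
The cumulant tensor is a sum over partitions $\pi$ of its $j+1$ arguments. Each term is
$\pm(|\pi|-1)!$ times a tensor product of moment tensors, one for each block. Consider a block that
contains the $B_t$ with $t\in S$, with or without $x$. The squared norm of its moment tensor is at most
$\E\prod_{t\in S}|\langle B_t,\tilde B_t\rangle|$, which we bound by H\"older's inequality. Finally,
$\sum_\pi(|\pi|-1)!$ counts ordered partitions whose first block contains $x$, so it is at most
$(j+1)^j\le(2D)^j$. This proves \eqref{eq:cum}.

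Let $\mathbf T$ be the vector of all signal entries. By Proposition \ref{prop:sw}, every polynomial of
degree at most $D$ estimates $x$ with mean squared error at least $1/2$ if
\begin{equation}\label{eq:target}
\|\cum(x,\mathbf T,\dots,\mathbf T)\|_F^2\le j!\,3^{-j}
\qquad\text{for $j$ copies of $\mathbf T$ and all }1\le j\le D .
\end{equation}
The hypothesis of (a) implies $\lambda_D^4\le2c_1nd/K$ or $\lambda_D^4\le2c_1d$. We treat the two cases
in turn.

\medskip\noindent\textbf{\textit{The case $\lambda_D^4\le2c_1nd/K$.}}
Use \eqref{eq:family}. Let the shared scores, the private scores of odd views and those of even views
be independent sign vectors on disjoint blocks of $m=\lfloor n/(2r)\rfloor$ rows. Then
$\langle\mathbf T,\tilde{\mathbf T}\rangle$ is a polynomial of degree $L+1$ in independent signs. It is
a sum of $Kr$ orthogonal terms, each with second moment $O(\lambda^4/(nd))$. By Proposition
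\ref{prop:ineq}(c),
\[
\|\langle\mathbf T,\tilde{\mathbf T}\rangle\|_{L^D}\le CD^{(L+1)/2}\lambda^2\sqrt{K/(nd)}\le1/(12D^2)
\]
for small $c_1$. So \eqref{eq:cum} gives \eqref{eq:target} for every uniform sign $x$. Each of $P_V$ and
$P_{W^{(1)}}$ has at least $m(m-1)$ entries of the form $x/m$. Both risks are therefore at least $1/4$.

\medskip\noindent\textbf{\textit{The case $\lambda_D^4\le2c_1d$.}}
Use the local prior of Section \ref{sec:family}. Take $x=x_i$ and condition on the other $x_{i'}$.
Split the signal of view $k$ into its $i$-th row $B_{k,1}$ and the remainder $B_{k,0}$. The latter does
not involve $x$, and the former vanishes unless the view contains the target. By Proposition
\ref{prop:ineq}(c), with $\delta=CD^{L/2}\lambda^2/\sqrt d$,
\[
\|\langle B_{k,0},\tilde B_{k,0}\rangle\|_{L^D}\le\delta,\qquad
\|\langle B_{k,1},\tilde B_{k,1}\rangle\|_{L^D}\le\delta\gamma/m .
\]
The cumulant tensor in \eqref{eq:target} consists of the blocks
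$\cum(x,B_{k_1,b_1},\dots,B_{k_j,b_j})$. A block vanishes if some view occurs only with $b=0$, because
those arguments are independent of the others. It also vanishes if some view occurs exactly once,
because negating the loadings of that view preserves the prior and negates the block.

So a nonzero block involves $u\le j/2$ distinct views, all among the $K'$ that contain the target, and
has at least $u$ arguments with $b=1$. For each $u$ there are at most $(K')^u(2D)^j$ such blocks. By
\eqref{eq:cum}, the left side of \eqref{eq:target} is at most
\[
(8D^3\delta)^j\sum_{1\le u\le j/2}(K'\gamma/m)^u
\le j\Big(8D^3\delta\max\big\{1,\sqrt{K'\gamma/m}\big\}\Big)^j .
\]
Since $D^6\delta^2=C\lambda_D^4/d$, \eqref{eq:target} holds for small $c_1$ and
$\gamma=\frac12\wedge c\,nd/(K'\lambda_D^4)$. The risk is $\gtrsim\gamma$. Taking $K'=K$ and $K'=1$
completes the proof of (a).

\medskip\noindent\textbf{\textit{Proof of (b).}}
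Freeze one signal from the prior of the first case. Redraw a single private term $\lambda q_la_l^\top$ of
view $1$ on the same supports, with fresh sign vectors in every mode. The ranks along the modes $j\ge2$
are now at most $2\le r$, and the signal lies in $\Theta$. Subtracting the frozen terms from the data
does not change the class of polynomials. The argument of the first case then applies with $K$
replaced by $1$. \qed

\section{Technical Lemmas}

\begin{lemma}[Noise level]\label{lem:noise}
Let $\cE$ be an $n_1\times\dots\times n_q\times N$ array, $q\le\bar r$, of independent centered entries
with $\psi_2$-norm at most $2$, whose variances depend only on the last index. Let $\Gamma$ be a fixed
orthogonal projector of rank $m$ on $\R^N$. For unit vectors $\mathbf x=(x_1,\dots,x_q)$, let
$\cE(\mathbf x)\in\R^N$ be the contraction of $\cE$ with them. Put $u=t+\sum_in_i$ and
$\mu=\sum_l\Gamma_{ll}v_l\le Cm$, where $v_l$ is the variance at last index $l$. With probability at
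least $1-2e^{-t}$, for all $\mathbf x$ and $\mathbf y$,
\[
\Big|\cE(\mathbf x)^\top\Gamma\cE(\mathbf y)-\mu\prod_i\langle x_i,y_i\rangle\Big|\le C(\sqrt{mu}+u).
\]
\end{lemma}

\begin{proof}
For fixed $\mathbf x,\mathbf y$, the expression is a centered quadratic form in $\cE$. Its matrix has
operator norm at most $1$ and Frobenius norm $\sqrt m$, so Proposition \ref{prop:ineq}(a) applies. The
expression is linear in each of its $2q$ arguments. Its supremum is therefore at most twice its maximum
over $1/(4q)$-nets of the spheres. A union bound over these $\exp(C\sum_in_i)$ points finishes the
proof.
\end{proof}

\begin{lemma}[Spectral capture]\label{lem:capture}
\leavevmode
\begin{enumerate}
\item[(a)] Let $S$ be symmetric, with $\|S-\tilde T\tilde T^\top-\mu I\|\le\delta^2$ and
$\|\tilde T-T\|\le\delta$. Its leading $s$ eigenvectors $Z$ satisfy
$\|(I-P_Z)T\|\le\sigma_{s+1}(T)+4\delta$.
\item[(b)] Let $X=T+E$ be $n_1\times N$, with $T$ fixed and $E,\Gamma$ as in Lemma \ref{lem:noise} for
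$q=1$. With probability at least $1-4e^{-t}$, the leading $s$ left singular vectors $Z$ of $X\Gamma$
satisfy
\[
\|(I-P_Z)T\Gamma\|^2\lesssim\sigma_{s+1}^2(T\Gamma)+n_1+t+\sqrt{m(n_1+t)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Weyl's inequality, the $(s+1)$-th eigenvalue of $S$ is at most
$\sigma_{s+1}^2(\tilde T)+\mu+\delta^2$. So
$\|(I-P_Z)\tilde T\|^2\le\sigma_{s+1}^2(\tilde T)+2\delta^2$. Now replace $\tilde T$ by $T$ on both sides.

(b) Let $\Psi\preceq\Gamma$ project onto the row space of $T\Gamma$, which has dimension at most $n_1$.
Put $\tilde T=X\Psi=T\Gamma+E\Psi$. Then
$X\Gamma X^\top=\tilde T\tilde T^\top+E(\Gamma-\Psi)E^\top$. Apply Lemma \ref{lem:noise} to $\Psi$ and to
$\Gamma-\Psi$, and use (a).
\end{proof}

\begin{lemma}[Pilot accuracy]\label{lem:pilot}
Under the conditions of Theorem \ref{thm:upper}, each piece satisfies the following for $b=1,2$, with
probability at least $1-C\rho^2/K^2$:
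\begin{equation}\label{eq:pilot}
\sigma_r(Z^\top Q)\ge\tfrac12,\qquad\|R_b\|\le C\rho,\qquad
M_b=\Pi_a^cQ(Z^\top Q)^{-1}O_b\ \text{ with }\ \|O_b-I_r\|\le\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
Let $t=\log(K^2/\rho^2)$. Let $\eta$ be a small constant, chosen before $C_1$ and $C_0$. The constants
$C$ below do not depend on $\eta$.

\medskip\noindent\textbf{\textit{Step 1: a uniform event.}}
Write $A=\bar A+E$ as signal plus noise. Then $\bar A=\Pi_aQ\,C_A$ with
$\sigma_r(C_A)\ge\lambda/\sqrt5$, by Assumption \ref{as:bal}. Let $\Psi=P_{U_{1,J}}\otimes I$, where $J$
is the set of first indices occurring in $A$. Then $\bar A\Psi=\bar A$. Let $v$ be the noise variance.
With probability at least $1-Ce^{-t}$, for all projectors $P=I\otimes P_2\otimes\dots\otimes P_L$ with
$\operatorname{rank}P_j\le2r_j$,
\begin{equation}\label{eq:unif}
\|E\Psi P\|\le\eta\lambda,\qquad\|EPE^\top-v\tr(P)I\|\le\eta^2\lambda^2 .
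\end{equation}
To see this, split each $P_j$ into rank-one projectors. Apply Lemma \ref{lem:noise} with mode $1$ as the
last index, once with $\Gamma=P_{U_{1,J}}$ and once with $\Gamma=I$. It suffices that
$u+\sqrt{p_1u}\le c\eta^2\lambda^2$ for $u=n+t+\sum_{j\ge2}p_j$. This holds for large $C_0$, because
$(n+t)\rho^2\le3n\rho^2+\rho\le4C_0^{-1/2}$ and, in all three cases,
$p_j\le\sqrt{p_1p_j}\le\sqrt{d_\star}\le C_0^{-1/2}\lambda^2$ for $j\ge2$. The same statements hold for
$A_1$ and $A_2$.

Steps 2 and 3 show that
\begin{equation}\label{eq:captured}
\|\bar A(I-\hat P)\|_F\le C\eta\lambda .
\end{equation}

\noindent\textbf{\textit{Step 2: exhaustive search.}}
Let $(\hat Z,\hat P)$ be the maximizer and $\Delta=\bar A-P_{\hat Z}\bar A\hat P$. Compare the objective
with its value at the true subspaces. By \eqref{eq:unif},
\[
\|\Delta\|_F^2\le2|\langle\Delta,E\rangle|+2r\eta^2\lambda^2 .
\]
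The matrix $\Delta$ has rank at most $2r$. Also $\Delta=\Delta\Psi P'$, where $P'_j$ projects onto the sum
of the ranges of $\hat P_j$ and $U_j$. Hence
$|\langle\Delta,E\rangle|\le\sqrt{2r}\,\|\Delta\|_F\,\eta\lambda$, and $\|\Delta\|_F\le C\eta\lambda$.
Since $\bar A(I-\hat P)=\Delta(I-\hat P)$, this proves \eqref{eq:captured} in case (i).

\medskip\noindent\textbf{\textit{Step 3: the spectral method.}}
The frame $F$ is independent of the present view. Apply Lemma \ref{lem:capture}(b) to the mode-$j$
unfolding of the pilot tensor, where $\Gamma$ acts as $P_F$ on the subject mode and has rank at most
$sd/p_j$. Put $\xi=\lambda^4/(sd)\ge C_0/(2C_1)$. Then
$t\le\log(K^2\lambda^2)\le2\log(Knd)+\log\xi$, so
\[
(sd/p_j)(p_j+t)\le\lambda^4(3+\log\xi)/\xi\le\eta^4\lambda^4 .
\]
Let $\Delta$ be the subject-mode unfolding of $\cT\times_j(I-\hat P_j)$, and let $\Delta_J$ consist of its
columns with first index in $J$. The mode-$j$ rank of the signal is at most $r_j$, so the lemma gives
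\begin{equation}\label{eq:seen}
\|F^\top\Delta_J\|_F\le C\eta\lambda .
\end{equation}
For \eqref{eq:captured} it suffices to show $\|\Pi_a\Delta_J\|_F\le C\eta\lambda$ for each $j\ge2$. If
$s=n$, then $P_F=\Pi_a$ and this is \eqref{eq:seen}.

Otherwise we are in case (ii) with $s\ge C_1\kappa^2$. The concatenated pilot signal $S$ of the other
views has at most $Kd$ columns and satisfies
\[
SS^\top\succeq\tfrac15(K-1)\lambda^2\,\Pi_aVV^\top\Pi_a,\qquad
\sigma_{s+1}^2(S)\le\|S\|_F^2/s\le K\bar r\kappa^2\lambda^2/s .
\]
Lemma \ref{lem:capture}(b) with $\Gamma=I$ gives
\[
\|(I-P_F)\Pi_aV\|^2\le C\Big(\frac{\kappa^2}s+\frac{n+t}{K\lambda^2}
+\sqrt{\frac{d(n+t)}{K\lambda^4}}\Big)\le\eta^2 .
\]
For the last term, put $\xi'=K\lambda^4/(nd)\ge C_0$ and note as above that $n+t\le n(3+\log\xi')$. With
\eqref{eq:seen}, we obtain
\[
\|V^\top\Pi_a\Delta_J\|_F\le C\eta\lambda+\eta\|\Delta\|_F .
\]
On the other hand, the mode-$1$ fibers of $\Delta$ lie in $\spn U_1$, and its columns lie in $\spn Q$.
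Assumptions \ref{as:bal} and \ref{as:vis} therefore give
\[
\|V^\top\Pi_a\Delta_J\|_F\ge\tfrac12\|V^\top\Pi_a\Delta\|_F
\ge\tfrac12\big(\tfrac13\|V^\top\Delta\|_F-c_0\|\Delta\|_F\big)
\ge\tfrac12\big(\tfrac13\sqrt\nu-c_0\big)\|\Delta\|_F .
\]
For $c_0$ and $\eta$ small in terms of $\nu$, we conclude that $\|\Delta\|_F\le C\eta\lambda$. This
proves \eqref{eq:captured}.

\medskip\noindent\textbf{\textit{Step 4: the sketches.}}
Put $\tilde A=A\Psi\hat P$. Since $A(I-\Psi)=E(I-\Psi)$, \eqref{eq:unif} and \eqref{eq:captured} give
\[
\tilde A=\bar A+O(\eta\lambda),\qquad
A\hat PA^\top=\tilde A\tilde A^\top+\mu I+O(\eta^2\lambda^2),\qquad\mu=v\tr\hat P\le Cp .
\]
By Lemma \ref{lem:capture}(a), $\|(I-P_Z)\bar A\|\le C\eta\lambda$, and so
$\|(I-P_Z)\Pi_aQ\|\le C\eta$. As $\sigma_r(\Pi_aQ)>0.53$, we get $\sigma_r(Z^\top Q)\ge1/2$.

The last display also holds for $A_b$, with its own $\Psi_b$ and $\mu_b$. Weyl's inequality gives
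$\sigma_{r+1}^2(A_b\hat P)=\mu_b+O(\eta^2\lambda^2)$. Hence $G_b=S_bS_b^\top+O(\eta^2\lambda^2)$, where
$S_b=Z^\top\tilde A_b$ has $\sigma_r(S_b)\ge c\lambda$. It follows that
$\|G_b^{-1}\|\le C/\lambda^2$ and $\|S_b^\top G_b^{-1}\|\le C/\lambda$. Therefore
\[
R_b^\top R_b=G_b^{-1}+\sigma_{r+1}^2(A_b\hat P)\,G_b^{-2}\preceq C\rho^2I .
\]
Finally, let $O_b=Z^\top\bar A_bR_b$. Since $\bar A_b=\bar A_b\Psi_b$,
\[
O_b=(Z^\top\bar A_b)S_b^\top G_b^{-1}=\big(S_b+O(\eta\lambda)\big)S_b^\top G_b^{-1}=I+O(\eta).
\]
Also $T_{ab}=Q(Z^\top Q)^{-1}Z^\top\bar A_b$, which gives the formula for $M_b$.
\end{proof}

\begin{lemma}[Moments of one piece]\label{lem:moment}
Condition on $\cF$, and suppose that \eqref{eq:pilot} holds and $n\rho^2\le1$. For fixed $x,y,\Upsilon$
of norm at most one, $\Delta_\iota=H_\iota-\E H_\iota$ satisfies
\begin{align}
\E\|\Delta_\iota\|_F^2&\lesssim n\rho^2,\label{eq:M1}\\
\E(x^\top\Delta_\iota y)^2&\lesssim\rho^2\big(\|N_\iota x\|^2+\|N_\iota y\|^2\big)+n\rho^4,\label{eq:M2}\\
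\E\|\Delta_\iota\Upsilon\Delta_\iota x\|^2&\lesssim n\rho^4.\label{eq:M3}
\end{align}
\end{lemma}

\begin{proof}
All $L^q$ bounds below hold for every fixed $q\ge2$, so we may multiply them by H\"older's inequality.
Let $\delta_b=\omega_b-\bar\omega_b$. We first show that, for fixed $\beta$,
\begin{equation}\label{eq:delta}
\|\delta_b\|_{L^q}\lesssim\sqrt n\rho,\qquad\|\langle\delta_b,\beta\rangle\|_{L^q}\lesssim\rho\|\beta\| .
\end{equation}
The matrix $\Xi=Y_b-M_b$ has independent centered rows, and its entries have $L^q$ norm $O(\rho)$. Also
$\|M_b\|\le3$. The first bound follows from $\|\delta_b\|\le r\|\Xi\|_F(3+\|\Xi\|_F)^{r-1}$.

For the second, expand $\omega(M_b+\Xi)$ in its columns. This writes $\langle\delta_b,\beta\rangle$ as a
bounded number of sums
\[
\sum_{i_1<\dots<i_h}\beta'_{i_1\dots i_h}\,\Xi[i_1,j_1]\cdots\Xi[i_h,j_h],\qquad
1\le h\le r,\quad\|\beta'\|\lesssim\|\beta\| .
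\]
Each sum is a martingale in $i_h$. Proposition \ref{prop:ineq}(b) and induction on $h$ bound its $L^q$
norm by $(C\rho)^h\|\beta'\|$. This proves \eqref{eq:delta}.

Write $x'=\Pi_a^cx$ and $y'=\Pi_a^cy$. By \eqref{eq:wedge},
\[
x^\top\Delta_\iota y=\langle\delta_1\wedge x',\bar\omega_2\wedge y'\rangle
+\langle\bar\omega_1\wedge x',\delta_2\wedge y'\rangle+\langle\delta_1\wedge x',\delta_2\wedge y'\rangle .
\]
We have $\|\bar\omega_2\wedge y'\|\lesssim\|N_\iota y\|$ and
$\|\bar\omega_1\wedge x'\|\lesssim\|N_\iota x\|$. Apply \eqref{eq:delta} to each term, conditioning on
$\delta_2$ in the last. This gives \eqref{eq:M2}.

Let $\Omega_b$ be the $n\times\binom n{r-1}$ matrix whose entry $(i,I)$ is the minor of $Y_b$ on the rows
$(i,I)$. It is the image of $\omega_b$ under $\sqrt r$ times a linear isometry. Laplace expansion and the
Cauchy--Binet formula give $\Omega_2\Omega_1^\top=Y_2\adj(Y_1^\top Y_2)Y_1^\top$. Write
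$\Omega_b=\bar\Omega_b+D_b$, where $\bar\Omega_b=\E\Omega_b$. Then
\[
\Delta_\iota=\epsilon\,\Pi_a^c-D_2\bar\Omega_1^\top-\Omega_2D_1^\top,\qquad
\epsilon=\langle\delta_1,\omega_2\rangle+\langle\bar\omega_1,\delta_2\rangle .
\]
By \eqref{eq:delta}, the $L^q$ norms of $\epsilon$, $D_b$ and $\Omega_b$ are $O(\rho)$,
$O(\sqrt n\rho)$ and $O(1)$. So $\|\Delta_\iota\|_{L^q}\lesssim\sqrt n\rho$, which contains
\eqref{eq:M1}. Applying \eqref{eq:delta} to each coordinate also gives, for fixed $S$ and $z$ of
matching sizes,
\begin{equation}\label{eq:linear}
\|SD_bz\|_{L^q}\lesssim\rho\|S\|_F\|z\|,\qquad\|SD_b^\top z\|_{L^q}\lesssim\rho\|S\|_F\|z\| .
\end{equation}
Put $z=\bar\Omega_1^\top x$. Then $\Delta_\iota x=g-D_2z$, where
$g=\epsilon x'-\Omega_2D_1^\top x$. Since $\Omega_2$ is independent of $D_1$, we have
$\|g\|_{L^q}\lesssim\rho$, and so $\|\Delta_\iota\Upsilon g\|_{L^2}\lesssim\sqrt n\rho^2$. It remains to
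bound
\[
\Delta_\iota\Upsilon D_2z=\epsilon\,(\Pi_a^c\Upsilon D_2z)-D_2\,(\bar\Omega_1^\top\Upsilon D_2z)
-\Omega_2\,(D_1^\top\Upsilon D_2z).
\]
By \eqref{eq:linear}, the three brackets have $L^q$ norms $O(\sqrt n\rho)$, $O(\rho)$ and
$O(\sqrt n\rho^2)$, where we condition on $D_1$ for the last. Each product is therefore
$O(\sqrt n\rho^2)$ in $L^2$, which proves \eqref{eq:M3}.
\end{proof}

\section{Useful Results}

\begin{proposition}[Moment and tail inequalities]\label{prop:ineq}
\leavevmode
\begin{enumerate}
\item[(a)] \citep{rudelson} If $\xi$ has independent centered entries with $\psi_2$-norm at most $2$,
then $|\xi^\top M\xi-\E\xi^\top M\xi|\le C(\|M\|_F\sqrt u+\|M\|u)$ with probability at least
$1-2e^{-u}$.
\item[(b)] \citep{burkholder} For martingale differences $d_i$ and $q\ge2$,
$\|\sum_id_i\|_{L^q}^2\le C_q\sum_i\|d_i\|_{L^q}^2$.
\item[(c)] \citep[Chapter 9]{odonnell} A polynomial $g$ of degree $h$ in independent uniform signs
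satisfies $\|g\|_{L^q}\le q^{h/2}\|g\|_{L^2}$ for $q\ge1$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Hellinger distance]\label{prop:hell}
Let $\mathsf H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. The total variation distance is at most $\mathsf H$.
Moreover $\mathsf H^2\le\KL$, and $\mathsf H^2$ is subadditive over products
\citep[Section 2.4]{tsybakov}. If a smooth family $g_\phi$ has Fisher information at most $\cI$, then
$\mathsf H(g_0,g_\phi)\le\frac12|\phi|\sqrt{\cI}$, as follows by integrating
$\partial_\phi\sqrt{g_\phi}$ in $L^2$.
\end{proposition}

\begin{proposition}[I-MMSE identity; \citealp{guo}]\label{prop:immse}
Let $a$ be a bounded random vector and $y_s=\sqrt s\,a+\xi$, where $\xi$ is an independent standard
Gaussian vector. Let $f(s)$ be the Kullback--Leibler divergence of the law of $y_s$ from that of $\xi$.
Then $f'(s)=\frac12\E\|\E[a\mid y_s]\|^2$, and $f'$ is nondecreasing.
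\end{proposition}

\begin{proposition}[Theorem 2.2 of \citealp{schramm}]\label{prop:sw}
Let $x$ be a centered scalar and $\mathbf T$ a random vector, both bounded. Let
$\mathbf X=\mathbf T+\xi$, where $\xi$ is an independent standard Gaussian vector. Every polynomial $g$
of degree at most $D$ satisfies
\[
\E(g(\mathbf X)-x)^2\ge\E x^2-\sum_{j=1}^D\frac1{j!}\sum_{i_1,\dots,i_j}
\cum(x,\mathbf T_{i_1},\dots,\mathbf T_{i_j})^2,
\]
where $\cum$ denotes the joint cumulant.
\end{proposition}

\end{document}
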